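\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Dm}{\Delta_{\mathrm{mod}}}
\newcommand{\Dc}{\Delta_{\mathrm{cr}}}
\newcommand{\wc}{\omega_{\mathrm{cr}}}

\begin{document}

\title{A Short Proof of the Critical Delay Formula for Two Asymmetric Queues with Delayed Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Customers who choose between queues on the basis of old information can make the queue lengths oscillate. A manager therefore needs to know how old the information may be before stability is lost. For a fluid model of two nearly identical queues with logit choice, in the regime where delay can destabilize the symmetric system, Doldo, Pender and Rand found this critical delay to first order in the asymmetry by the method of multiple scales. We give a short and rigorous proof of their theorem. A one-line inequality determines the critical delay exactly, and a long division then gives its expansion. The proof also shows that the equilibrium is locally stable for every smaller delay and unstable for every larger one. The only result about delay equations that we use is the principle of linearized stability.
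\end{abstract}

\section{Introduction}

Many service systems announce their queue lengths so that customers can avoid congestion. An announcement may be out of date by the time it takes effect, because it was slow to be published or because the customer had to travel. Customers then keep joining a queue that is no longer the shorter one, and a policy meant to balance the load can cause oscillations instead.

Pender, Rand and Wesson \cite{PRW} modeled this effect with delay differential equations and computed the critical delay for identical queues. Later work treats the size of the oscillations (Novitzky et al.\ \cite{NPRW}), other choice functions (Doldo and Pender \cite{DP}), and delays between routing and service (Abe and Phung-Duc \cite{AP}). In these papers the queues are identical, and symmetry decouples the linearized equations.

Doldo, Pender and Rand \cite{DPR} let the parameters of two queues differ by $O(\epsilon)$. Their main result, \cite[Theorem 4.1]{DPR}, gives the critical delay with error $O(\epsilon^2)$, and theirs is the only derivation of it that we know. It expands the equilibrium, passes to sum and difference coordinates, introduces a slow time, removes secular terms, and analyzes the resulting slow flow. As is usual with multiple scales, the discarded terms and the noncritical oscillatory modes are not estimated. They also use a scalar characteristic equation when only the arrival rate or only the preference parameter is perturbed, and they point to the coupling as the obstacle in the general case.

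Our starting point is that the coupling has rank one, because customers react to a single number, the difference of two utilities. The exact characteristic equation is therefore $e^{r\Delta}=-G(r)$, where $G$ is a sum of two simple fractions. The classical treatment of such equations, due to Cooke and Grossman \cite{CG} and Cooke and van den Driessche \cite{CD}, follows the roots as the delay varies. It would apply here, but it needs a theorem on the continuity of the root count and a computation of crossing directions. We need neither. We keep the delay fixed and obtain stability and instability together from the sign of one explicit number.

Two ingredients are borrowed. Splitting a characteristic equation into magnitude and phase conditions is the root locus idea of Evans \cite{Evans}; see Gumussoy and Michiels \cite{GM} for systems with delay. The inequality \eqref{key} that makes the argument work is a case of the Schwarz--Pick inequality, which we verify directly.

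\subsection{Main Contributions of Paper}

\begin{itemize}
\item We prove the critical delay expansion of \cite{DPR} under its original hypotheses, $\lambda\theta>2\mu$ and $\epsilon$ small, with all four parameters perturbed at once (Theorem~\ref{main}). We use no result of \cite{DPR} or of the symmetric theory.
\item As the first step, we find the exact threshold of local stability for two queues with any amount of asymmetry, provided that the gain $G(0)$ defined in \eqref{G} exceeds one (Theorem~\ref{exact}).
\item When only the preference parameter is perturbed, we recover the second-order formula of \cite{DPR} in a few more lines (Theorem~\ref{alpha}).
\end{itemize}

\subsection{Organization of Paper}

Section~\ref{s:model} states the model and the stability principle. Section~\ref{s:eq} locates the equilibrium. Section~\ref{s:delay} finds the critical delay, expands it, and compares the two formulas on examples. Section~\ref{s:end} lists some remaining questions.

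\section{Asymmetric Queueing Model}\label{s:model}

Queue $j\in\{1,2\}$ has arrival rate $\lambda_j>0$, service rate $\mu_j>0$, sensitivity $\theta_j>0$ and preference parameter $\alpha_j\in\mathbb R$. Put
\[
z(t)=\theta_1q_1(t)-\theta_2q_2(t)-\alpha_1+\alpha_2,
\qquad P(z)=\frac1{1+e^z}.
\]
Under logit choice with delay $\Delta\ge0$, the queue lengths satisfy
\begin{equation}\label{model}
\begin{aligned}
\dot q_1(t)&=\lambda_1P(z(t-\Delta))-\mu_1q_1(t),\\
\dot q_2(t)&=\lambda_2\bigl[1-P(z(t-\Delta))\bigr]-\mu_2q_2(t).
\end{aligned}
\end{equation}
The system studied in \cite[Equations 2.3--2.4]{DPR} is the case
\begin{equation}\label{pert}
\begin{aligned}
(\lambda_1,\mu_1,\theta_1,\alpha_1)&=(\lambda,\mu,\theta,\alpha)+\epsilon(\hat\lambda,\hat\mu,\hat\theta,\hat\alpha),\\
(\lambda_2,\mu_2,\theta_2,\alpha_2)&=(\lambda,\mu,\theta,\alpha).
\end{aligned}
\end{equation}
All $O(\cdot)$ estimates refer to $\epsilon\to0$ with the other parameters in \eqref{pert} fixed.

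We use the \emph{principle of linearized stability} \cite[Chapter VII]{DGVW} in the following form. Let $f$ be $C^1$, and let $\dot w(t)=Aw(t)+Bw(t-\Delta)$ be the linearization of $\dot q(t)=f(q(t),q(t-\Delta))$ at an equilibrium. The equilibrium is locally asymptotically stable if every root of $\det(rI-A-Be^{-r\Delta})=0$ has negative real part. It is unstable if some root has positive real part.

\section{Analysis of the Equilibrium}\label{s:eq}

For the critical delay, it is enough to know that customers split almost evenly at equilibrium.

\begin{theorem}\label{eq}
System \eqref{model} has exactly one equilibrium. It has the form $(q_1^*,q_2^*)=(\lambda_1p/\mu_1,\ \lambda_2(1-p)/\mu_2)$, where $p\in(0,1)$ is the probability of choosing the first queue. Under \eqref{pert}, $p=\frac12+O(\epsilon)$.
\end{theorem}

\begin{proof}
The equilibria are the points of this form for which $p=P(z)$, that is, for which
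\begin{equation}\label{h}
h(p):=\log\frac p{1-p}+\frac{\lambda_1\theta_1}{\mu_1}\,p-\frac{\lambda_2\theta_2}{\mu_2}\,(1-p)-\alpha_1+\alpha_2=0.
\end{equation}
On $(0,1)$ the function $h$ runs from $-\infty$ to $\infty$ with $h'\ge4$. It therefore has exactly one zero, and $|p-\frac12|\le\frac14|h(\frac12)|$. Under \eqref{pert}, $h(\frac12)=O(\epsilon)$.
\end{proof}

Although we do not need it, Taylor's formula for $h$ at $\frac12$ now gives
\[
p=\frac12+\epsilon\,\frac{2\mu\hat\alpha-\theta\hat\lambda-\lambda\hat\theta+\lambda\theta\hat\mu/\mu}{4(\lambda\theta+2\mu)}+O(\epsilon^2).
\]
Substituting this into $(q_1^*,q_2^*)$ yields the expansion in \cite[Theorem 3.1]{DPR}.

\section{Critical Delay of the Asymmetric Model}\label{s:delay}

With the equilibrium located, we turn to its stability. Define
\[
c_j=p(1-p)\lambda_j\theta_j,\qquad C=c_1+c_2,\qquad \nu=\frac{c_1\mu_2+c_2\mu_1}{C},
\]
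and
\begin{equation}\label{G}
G(r)=\frac{c_1}{r+\mu_1}+\frac{c_2}{r+\mu_2}=\frac{C(r+\nu)}{(r+\mu_1)(r+\mu_2)}.
\end{equation}
On the quadrant $r=x+iy$ with $x,y\ge0$, we have $|G|\le G(0)$, $\Re G>0$ and $\Im G\le0$. There we use the principal logarithm, so that $-\pi/2<\arg G\le0$.

The number $\nu$ lies between $\mu_1$ and $\mu_2$. If, say, $\mu_1\le\nu$, then the formula
\begin{equation}\label{mod}
|G(iy)|^2=\frac{C^2}{y^2+\mu_2^2}\left(1+\frac{\nu^2-\mu_1^2}{y^2+\mu_1^2}\right)
\end{equation}
shows that $|G(iy)|$ decreases strictly from $G(0)$ to $0$ on $y\ge0$. The other case follows by exchanging the indices. Hence, when $G(0)>1$, there is a unique $\omega>0$ with $|G(i\omega)|=1$.

\begin{theorem}\label{exact}
Suppose that $G(0)>1$, and put
\begin{equation}\label{Dmod}
\Dm=\frac{\pi+\arg G(i\omega)}{\omega}.
\end{equation}
The equilibrium of \eqref{model} is locally asymptotically stable for $0\le\Delta<\Dm$ and unstable for $\Delta>\Dm$.
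\end{theorem}

\begin{proof}
Since $P'=-P(1-P)$, the linearization in the variables $w_1=\theta_1(q_1-q_1^*)$ and $w_2=-\theta_2(q_2-q_2^*)$ is
\[
\dot w_j(t)=-\mu_jw_j(t)-c_j\bigl[w_1(t-\Delta)+w_2(t-\Delta)\bigr],\qquad j=1,2.
\]
Its characteristic determinant is $(r+\mu_1)(r+\mu_2)\bigl(1+e^{-r\Delta}G(r)\bigr)$. The set of roots is symmetric under conjugation, so it suffices to look for roots in the quadrant $x,y\ge0$. Write
\[
u+iv=r\Delta-\log G(r),\qquad\text{so that}\qquad y\Delta\le v<y\Delta+\frac\pi2 .
\]
Then $r$ is a root exactly when $u=0$ and $v=n\pi$ for some odd $n\ge1$. This is impossible for $\Delta=0$, so fix $\Delta>0$ and an odd $n\ge1$.

The key inequality is
\begin{equation}\label{key}
y\,|G'(r)|\le\sum_{j=1}^2\frac{c_j\,y}{|r+\mu_j|^2}=-\Im G(r)\le|G(r)|.
\end{equation}
Wherever $v=n\pi$ we have $y\Delta>\pi/2>1$, so \eqref{key} and the Cauchy--Riemann equations give
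\[
v_y=u_x=\Delta-\Re\frac{G'}{G}\ge\Delta-\frac1y>0.
\]
Along each vertical half-line, $v$ runs from $0$ to $\infty$ and can meet the level $n\pi$ only with positive slope. It therefore meets that level exactly once, at a height $y_n(x)$. By the implicit function theorem, $y_n$ is differentiable with $y_n'=-v_x/v_y=u_y/u_x$. The function $U_n(x)=u(x,y_n(x))$ then satisfies
\[
U_n'=u_x+\frac{u_y^2}{u_x}>0,\qquad U_n(x)\ge x\Delta-\log G(0)\to\infty\quad(x\to\infty).
\]
Thus $U_n$ has no zero on $[0,\infty)$ if $U_n(0)>0$, and it has a positive zero if $U_n(0)<0$.

Because $|G(iy)|$ is strictly decreasing, $U_n(0)=-\log|G(iy_n(0))|$ has the sign of $y_n(0)-\omega$. Because $v(0,y)$ is below $n\pi$ for $y<y_n(0)$ and above it for $y>y_n(0)$, this is also the sign of
\begin{equation}\label{sign}
n\pi-v(0,\omega)=(n-1)\pi+\omega(\Dm-\Delta).
\end{equation}
If $\Delta<\Dm$, then \eqref{sign} is positive for every $n$, and no root has $x\ge0$. If $\Delta>\Dm$, it is negative for $n=1$, and some root has $x>0$. The principle of linearized stability completes the proof.
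\end{proof}

We can now prove the main theorem of Doldo, Pender and Rand \cite[Theorem 4.1]{DPR}. For $\lambda\theta>2\mu$, let
\[
\wc=\frac12\sqrt{\lambda^2\theta^2-4\mu^2},\qquad
\Dc=\frac1{\wc}\arccos\left(-\frac{2\mu}{\lambda\theta}\right).
\]

\begin{theorem}\label{main}
Assume \eqref{pert} and $\lambda\theta>2\mu$. For all sufficiently small $|\epsilon|$, the equilibrium of \eqref{model} is locally asymptotically stable for $0\le\Delta<\Dm$ and unstable for $\Delta>\Dm$, where
\begin{equation}\label{expansion}
\Dm=\Dc-\epsilon\left[\frac{\mu+\Dc(\mu^2+\wc^2)}{2\wc^2}\left(\frac{\hat\lambda}{\lambda}+\frac{\hat\theta}{\theta}\right)-\frac{1+\mu\Dc}{2\wc^2}\,\hat\mu\right]+O(\epsilon^2).
\end{equation}
\end{theorem}

\begin{proof}
Put $m=\mu_1+\mu_2-\nu=\mu+\epsilon\hat\mu c_1/C$. By Theorem~\ref{eq}, $p(1-p)=\frac14-(p-\frac12)^2=\frac14+O(\epsilon^2)$. Hence
\begin{equation}\label{Cm}
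C=\frac{\lambda\theta}2\left(1+\frac{\epsilon\hat\lambda}{2\lambda}+\frac{\epsilon\hat\theta}{2\theta}\right)+O(\epsilon^2),
\qquad m=\mu+\frac{\epsilon\hat\mu}2+O(\epsilon^2).
\end{equation}
Also $G(0)\to\lambda\theta/(2\mu)>1$, so Theorem~\ref{exact} applies for small $|\epsilon|$. Equation \eqref{Dmod} and long division in \eqref{G} give
\begin{equation}\label{division}
-Ce^{-i\omega\Dm}=\frac C{G(i\omega)}=i\omega+m+\frac{(\mu_1-\nu)(\mu_2-\nu)}{i\omega+\nu}.
\end{equation}
The last fraction has modulus at most $\epsilon^2\hat\mu^2/\nu$. Taking moduli and real parts, we obtain
\[
\omega^2=C^2-m^2+O(\epsilon^2),\qquad \cos(\omega\Dm)=-\frac mC+O(\epsilon^2).
\]
Since $\omega\Dm\in(\pi/2,\pi]$ and $m/C\to2\mu/(\lambda\theta)\in(0,1)$, it follows that
\begin{equation}\label{D}
\Dm=D(C,m)+O(\epsilon^2),\qquad\text{where}\quad D(C,m)=\frac{\arccos(-m/C)}{\sqrt{C^2-m^2}}.
\end{equation}
The function $D$ is smooth for $C>m>0$, with
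\begin{equation}\label{partials}
C\,\frac{\partial D}{\partial C}=-\frac{m+C^2D}{C^2-m^2},\qquad
\frac{\partial D}{\partial m}=\frac{1+mD}{C^2-m^2}.
\end{equation}
At $\epsilon=0$ we have $m=\mu$, $C^2=\mu^2+\wc^2$ and $D=\Dc$. Taylor's formula with the increments in \eqref{Cm} now gives \eqref{expansion}.
\end{proof}

Equations \eqref{Cm} and \eqref{D} say that, up to $O(\epsilon^2)$, the critical delay is that of two identical queues with the averaged parameters. Doldo, Pender and Rand noticed this form after deriving their expansion. It also agrees with the averaging principle of Fibich, Gavious and Solan \cite{FGS} for smooth symmetric functions of heterogeneous parameters.

The proof shows why $\hat\alpha$ is absent from \eqref{expansion}. It enters $G$ only through $p(1-p)$, which is stationary at $p=\frac12$. Keeping the next term recovers \cite[Theorem 4.2]{DPR}, with the remainder improved from $O(\epsilon^3)$ to $O(\epsilon^4)$.

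\begin{theorem}\label{alpha}
Assume \eqref{pert}, $\lambda\theta>2\mu$ and $\hat\lambda=\hat\mu=\hat\theta=0$. Then
\[
\Dm=\Dc+\frac{4\mu^3+\mu^2\lambda^2\theta^2\Dc}{4\wc^2(\lambda\theta+2\mu)^2}\,\epsilon^2\hat\alpha^2+O(\epsilon^4).
\]
\end{theorem}

\begin{proof}
The last fraction in \eqref{division} vanishes, so $\Dm=D(C,\mu)$ exactly. With $s=p-\frac12=O(\epsilon)$, Equation \eqref{h} reads $(4+2\lambda\theta/\mu)s=\epsilon\hat\alpha+O(\epsilon^3)$. Therefore
\[
C=\frac{\lambda\theta}2(1-4s^2)=\frac{\lambda\theta}2\left(1-\frac{\mu^2\epsilon^2\hat\alpha^2}{(\lambda\theta+2\mu)^2}\right)+O(\epsilon^4),
\]
and the first formula in \eqref{partials} gives the result.
\end{proof}

The hypothesis of Theorem~\ref{exact} is necessary for a change of stability. If $G(0)\le1$, then $|G(r)|<1\le|e^{r\Delta}|$ for every $r\ne0$ with $\Re r\ge0$, and $r=0$ is not a root. The equilibrium is then locally asymptotically stable for every delay.

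\subsection{Numerical Comparison of the Critical Delays}

Table~\ref{table} compares \eqref{expansion} with \eqref{Dmod} on the asymmetric examples of \cite[Section 4.1]{DPR}. To evaluate \eqref{Dmod}, one solves \eqref{h} for $p$ and then solves
\[
(\omega^2+\mu_1^2)(\omega^2+\mu_2^2)=C^2(\omega^2+\nu^2),
\]
which is quadratic in $\omega^2$. The two values differ by less than $0.002$ in each row. The proofs do not depend on these numbers.

\begin{table}[ht]
\centering
\begin{tabular}{|cccc|c|c|}
\hline
\rule{0pt}{2.6ex}$\hat\lambda$&$\hat\mu$&$\hat\theta$&$\hat\alpha$&First order \eqref{expansion}&Exact \eqref{Dmod}\\
\hline
1&0&0&0&0.3596&0.3597\\
0&1&0&0&0.3646&0.3653\\
0&0&1&0&0.3408&0.3426\\
0&0&0&1&0.3617&0.3618\\
1&1&1&1&0.3416&0.3426\\
\hline
\end{tabular}
\caption{Critical delays to four decimals for $\lambda=10$, $\mu=\theta=1$, $\alpha=0$, $\epsilon=0.1$.}
\label{table}
\end{table}

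\section{Conclusion and Future Research}\label{s:end}

For two queues, the critical delay can be found exactly, and postponing the expansion in $\epsilon$ until after that step removes the need for a slow time scale. Inequality \eqref{key} decides stability at every delay other than the critical one, and the division \eqref{division} shows that, to first order, the asymmetry acts only through the averaged parameters.

Our results concern the local stability of the equilibrium. They do not address the separate approximation in \cite[Section 5]{DPR} for the amplitude of the limit cycle, for which an error bound would be useful. It would also be interesting to treat three or more asymmetric queues. There the delayed coupling no longer has rank one, so the reduction to a single function $G$ would have to be replaced.

\end{document}
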